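\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Sharp convergence thresholds for solving the Schr\"odinger bridge problem with continuous normalizing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger bridge problem (SBP) asks for the cheapest drift $u^*$ that steers a diffusion from one distribution to another. Jing, Li and Zhang compute it with a continuous normalizing flow, and prove that a relaxed functional with a terminal penalty of weight $\alpha$ $\Gamma$-converges to the SBP. That functional contains the score of the transported data, whereas the training loss contains the score of the model. We prove convergence theorems for the training loss itself, with exact thresholds. Let a fraction $\theta$ of the running cost be evaluated on trajectories started from the target. For smooth positive marginals in dimension at least two, the loss $\Gamma$-converges to the SBP if and only if $\alpha\theta\to\infty$. Its infimum converges to the optimal cost if and only if $\lim\alpha\theta\ge\frac12\int_0^T\|u_t^*\|_\infty^2\,dt$. Above this threshold all almost minimizers converge strongly, with a rate. For the original loss, $\theta=0$, the infimum is zero for every $\alpha$. Convergence is then restored by a bound of order $\alpha$ on the drift, whose sharp constant we determine.
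\end{abstract}

\noindent{\small\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 49J45; 68T07}

\section{Introduction}

Many generative models learn a random evolution that connects a data distribution to a simple target. The Schr\"odinger bridge problem (SBP) selects the evolution that is closest to Brownian motion \cite{Leo}. On a bounded domain $\Omega\subset\R^d$, its control formulation \cite{DP} is
\begin{equation}\label{eq:sbp}
F^*=\min_{\rho,u}\Big\{\frac12\int_0^T\!\!\int_\Omega|u|^2\rho\ :\ \partial_t\rho+\nabla\cdot(\rho u)=\sigma^2\Delta\rho,\ \ \rho|_{t=0}=\rho_0,\ \ \rho|_{t=T}=\rho_1\Big\},
\end{equation}
with no flux through the boundary. We write $(\rho^*,u^*)$ for the minimizer and $F_\infty$ for the constrained functional.

Jing, Li and Zhang \cite{JLZ} solve \eqref{eq:sbp} with a continuous normalizing flow (CNF). They replace the terminal constraint by the penalty $\alpha\KL(\rho|_{t=T}\|\rho_1)$, which gives a convex functional $F_\alpha$. Their main theorem \cite[Theorem 5.1]{JLZ} says that $F_\alpha$ $\Gamma$-converges to $F_\infty$, and that its exact minimizers converge weakly along subsequences. The argument follows the analysis of OT-Flow in \cite{JL}.

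More is now known about such penalized problems. Garg, Zhang and Zhou \cite{GZZ} characterized the minimizer for the KL penalty. Ma, Tan and Xu \cite{MTX} obtained linear rates for a class of penalties that dominate differences of densities. Bayraktar, Ding and Horikawa \cite{BDH} proved a rate $\alpha^{-1/2}$ for the KL penalty in a kinetic mean-field setting. In all of these works the running cost is the exact control cost.

A CNF trained on samples does not evaluate that cost. The drift is the velocity of the flow plus $\sigma^2$ times a score, and the score is computed from an ODE along trajectories. If $\nabla\log\rho_0$ is known, this ODE can be solved forward, as in \cite{ZOL}. With samples only, \cite{JLZ} solve it backward from $\nabla\log\rho_1$. This gives the score of the model density, not that of the transported data; the same distinction appears for diffusion models in \cite{Lu}. The penalty makes the two densities close in entropy, but it does not control their gradients. The convergence theorems above therefore do not apply to the training loss.

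In this work we carry the main theorem of \cite{JLZ} over to the training loss, and find exactly when it holds. We study losses $\J_{\alpha,\theta}$ in which a fraction $\theta$ of the running cost is evaluated on trajectories started from $\rho_1$. The loss of \cite{JLZ} is $\J_{\alpha,0}$. Let $\alpha\to\infty$ and $\alpha\theta\to\kappa\in[0,\infty]$. Theorems \ref{thm:main} and \ref{thm:clip} give the following.
\begin{itemize}
\item $\J_{\alpha,\theta}$ $\Gamma$-converges to $F_\infty$ if and only if $\kappa=\infty$.
\item $\inf\J_{\alpha,\theta}\to F^*$ if and only if $\kappa\ge\kappa_*:=\frac12\int_0^T\|u_t^*\|_\infty^2dt$. If $\kappa>\kappa_*$, every field whose loss is within $\xi\le1$ of the infimum has density, momentum and drift within $C(\xi+\alpha^{-1})^{1/2}$ of the bridge, in strong norms.
\item $\inf\J_{\alpha,0}=0$ for every $\alpha$. Over drifts with $\int_0^T\|u_t\|_\infty dt\le M$, the infimum converges to $F^*$ if and only if $\lim M/\alpha\le1/\|u^*\|_\infty$, where $M\to\infty$. Strict inequality gives the same error bound as above.
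\end{itemize}
The convergence statements hold in every dimension and for all data of finite entropy. Unlike the theorem of \cite{JLZ}, they assume a smooth positive target, whose score enters the loss. The negative statements hold for $d\ge2$ and every smooth positive pair of marginals with $F^*>0$.

The convergence proofs refine the classical verification argument of stochastic control \cite{DP}. The negative results use flows that open thin cracks, which carry model mass but almost no data. Outside the cracks the score can be prescribed freely, as in Alberti's Lusin theorem for gradients \cite{Alb}. Roughly, cracks of mass $\eps$ cost $\alpha\eps$ in the penalty and $\theta/\eps$ in the running cost, which explains the product $\alpha\theta$. To reach the exact constant, we move the cracks through the fluid to the places where $|u_t^*|$ is largest. They travel as small droplets, in the spirit of the Euler sprays of \cite{LPS}.

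Section \ref{sec:pre} collects the tools, and Section \ref{sec:loss} identifies the training loss. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:dis} discusses its scope. The flows with cracks are constructed in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

Throughout, $\Omega$ is a bounded connected domain with smooth boundary, $\sigma,T>0$, and $\iint$ denotes integration over $[0,T]\times\bar\Omega$. We write $\Ent(\rho)=\int\rho\log\rho$. A subscript $t$ denotes a time slice, while $\rho_0,\rho_1$ always denote the prescribed probability densities. The standing assumption is
\begin{itemize}
\item[(A)] $\Ent(\rho_0)<\infty$, the density $\rho_1$ is smooth and strictly positive on $\bar\Omega$, and $\rho_1\ne P_T\rho_0$.
\end{itemize}
Here $P_t=e^{t\sigma^2\Delta}$ is the Neumann heat semigroup. The last condition only excludes the case $u^*=0$. For the negative results we also assume
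\begin{itemize}
\item[(B)] $d\ge2$, and $\rho_0$ is smooth and strictly positive on $\bar\Omega$.
\end{itemize}

\subsection{Heat semigroups}

Let $\vec P_t$ be the corresponding heat semigroup on vector fields, with absolute boundary conditions. For $t>0$, both $P_t$ and $\vec P_t$ are symmetric and have kernels that are smooth up to the boundary. The kernel of $P_t$ is strictly positive, $\vec P_tb$ is tangent to $\partial\Omega$, and $\nabla P_t\chi=\vec P_t\nabla\chi$. For $0<t\le T$,
\begin{equation}\label{eq:heat}
|\vec P_tb|^2\le c_t\,P_t|b|^2,\qquad \|\nabla P_t\chi\|_\infty\le Ct^{-1/2}\|\chi\|_\infty,
\end{equation}
where $c_t$ is bounded and $c_t\to1$ as $t\to0$.

The second estimate is in \cite{CTT}. For the first, Hsu \cite{Hsu} proves $|\vec P_tb|(x)\le\mathbb E_x[e^{Cl_t}|b|(X_t)]$, where $X$ is reflecting Brownian motion and $l$ its boundary local time. Cauchy--Schwarz gives the estimate with $c_t=\sup_x\mathbb E_xe^{2Cl_t}$. The properties of $c_t$ follow from $\sup_x\mathbb E_xl_t\le C\sqrt t$ and Khasminskii's lemma.

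\subsection{Benamou--Brenier functional and $\Gamma$-convergence}

A \emph{pair} $(\rho,m)$ consists of a measure $\rho=\rho_t\,dt$, whose slices are probability measures on $\bar\Omega$, and a finite $\R^d$-valued measure $m$ on $[0,T]\times\bar\Omega$. Weak convergence, written $\rightharpoonup$, is tested against continuous functions. Put $\mathscr B(\rho,m)=\frac12\iint|u|^2d\rho$ if $m=u\rho$, and $\mathscr B(\rho,m)=\infty$ if $m\not\ll\rho$. This functional is weakly lower semicontinuous \cite[Proposition 5.18]{San}.

We set $F_\infty(\rho,m)=\mathscr B(\rho,m)$ if
\begin{equation}\label{eq:weak}
\iint(\partial_t\chi+\sigma^2\Delta\chi)\,d\rho+\iint\nabla\chi\cdot dm=\int\chi_T\rho_1-\int\chi_0\rho_0
\end{equation}
for all smooth $\chi$ with $\partial_n\chi=0$, and $F_\infty(\rho,m)=\infty$ otherwise.

\begin{definition}
Functionals $G_n$ on pairs $\Gamma$-converge to $G$ if $\liminf G_n(x_n)\ge G(x)$ whenever $x_n\rightharpoonup x$, and every $x$ is the weak limit of a sequence with $\limsup G_n(x_n)\le G(x)$.
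\end{definition}

\subsection{The Schr\"odinger bridge}

The kernel of $P_T$ is continuous and strictly positive on a compact set. Hence there are integrable $g,\hat g\ge0$ with $\hat g\,P_Tg=\rho_0$ and $g\,P_T\hat g=\rho_1$ \cite{Jam}. By the second equation, $g$ is smooth and strictly positive on $\bar\Omega$. The solution of \eqref{eq:sbp} is given by \cite{Leo}
\[
\varphi_t=P_{T-t}g,\qquad \Phi=2\sigma^2\log\varphi,\qquad \rho_t^*=\varphi_t\,P_t\hat g,\qquad u^*=\nabla\Phi,\qquad m^*=u^*\rho^*.
\]
The function $\Phi$ is continuous on $[0,T]\times\bar\Omega$. For $t<T$ it is smooth and satisfies
\[
\partial_t\Phi+\tfrac12|\nabla\Phi|^2+\sigma^2\Delta\Phi=0,\qquad\partial_n\Phi=0 .
\]
By \eqref{eq:heat}, $u^*$ is bounded. By (A), it is not identically zero. Thus
\begin{equation}
\kappa_*=\frac12\int_0^T\|u_t^*\|_\infty^2\,dt\qquad\text{and}\qquad S=\sup_{(0,T)\times\Omega}|u^*|
\end{equation}
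are finite and positive.

If $q$ is a smooth no-flux solution of $\partial_tq+\nabla\cdot(qu)=\sigma^2\Delta q$, then integration by parts gives
\begin{equation}\label{eq:verif}
\frac d{dt}\int\Phi_tq_t=\int\big(u\cdot u^*-\tfrac12|u^*|^2\big)q_t .
\end{equation}
In particular, $F^*=F_\infty(\rho^*,m^*)=\int\Phi_T\rho_1-\int\Phi_0\rho_0$.

\section{Governing equations and the training loss}\label{sec:loss}

A velocity field $f$ is \emph{admissible} if it is tangent to $\partial\Omega$ and smooth on $[t_i,t_{i+1}]\times\bar\Omega$ for each interval of a finite partition of $[0,T]$. Let $Z_t$ be its flow. The \emph{transported data} and the \emph{model density} are
\[
p_t=(Z_t)_\#\rho_0,\qquad q_t=(Z_t\circ Z_T^{-1})_\#\rho_1 .
\]
We associate with $f$ the quantities
\begin{equation}
u=f+\sigma^2\nabla\log q,\qquad m=uq,\qquad K=\KL(p_T\|\rho_1),\qquad M(f)=\int_0^T\|u_t\|_\infty\,dt .
\end{equation}
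Then $q$ is a no-flux solution of $\partial_tq+\nabla\cdot m=\sigma^2\Delta q$ with $q_T=\rho_1$. Relative entropy is invariant under diffeomorphisms. With Pinsker's inequality, this gives
\begin{equation}\label{eq:K}
\KL(p_t\|q_t)=K,\qquad\|p_t-q_t\|_{L^1}\le\sqrt{2K}\qquad(0\le t\le T).
\end{equation}

The algorithm of \cite{JLZ} computes a score $s$ along each trajectory from
\begin{equation}\label{eq:score}
\partial_ts=-\nabla(\nabla\cdot f)(t,Z_t)-Df(t,Z_t)^\top s,\qquad s|_{t=T}=\nabla\log\rho_1(Z_T);
\end{equation}
see \cite[(3.8)]{JLZ}. Taking the gradient of $\partial_t\log q+f\cdot\nabla\log q=-\nabla\cdot f$ shows that $\nabla\log q_t(Z_t)$ solves \eqref{eq:score}. By uniqueness, $s=\nabla\log q_t(Z_t)$.

\begin{definition}
For $\alpha>0$ and $\theta\in[0,1]$, the training loss is
\begin{equation}\label{eq:loss}
\J_{\alpha,\theta}(f)=\frac12\iint|u|^2\mu+\alpha K,\qquad\mu=(1-\theta)p+\theta q .
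\end{equation}
\end{definition}

Up to the constant $\alpha\Ent(\rho_0)$, the loss \cite[(4.3)]{JLZ}, written there for $\sigma=1$, is $\J_{\alpha,0}$. The score matching stage \cite[Algorithm 2]{JLZ} uses trajectories started from $\rho_1$, so the drift that it estimates is $u$. In contrast, $F_\alpha$ uses the drift $f+\sigma^2\nabla\log p$.

For $\theta>0$, the additional term is computed by drawing points from $\rho_1$ and solving the flow and \eqref{eq:score} backward. Thus every $\J_{\alpha,\theta}$ can be trained from samples of $\rho_0$. The pair $(q,m)$ determines $f$. We therefore also regard $\J_{\alpha,\theta}$ as a functional of pairs, equal to $\infty$ on pairs that do not come from an admissible field.

\section{Convergence of the training problem to SBP}\label{sec:conv}

The analysis has three ingredients: an approximation of feasible points by flows, a stability estimate, and a family of flows with small loss.

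\subsection{Approximation of feasible points}

A \emph{regular curve} on a time interval consists of an admissible field $\bar f$ and the images $\bar\rho_t$ of a smooth positive probability density under its flow. Its drift is $\bar u=\bar f+\sigma^2\nabla\log\bar\rho$. Its action is $\A=\frac12\iint|\bar u|^2\bar\rho$, where $\bar\rho$ is extended by zero outside the interval.

\begin{proposition}\label{prop:approx}
Let $F_\infty(\rho,m)<\infty$.
\begin{itemize}
\item[(a)] For small $s>0$ there are regular curves $\bar\rho^s$ on $[s,T]$ from $P_s\rho_0$ to $\rho_1$ such that, as $s\to0$, we have $(\bar\rho^s,\bar u^s\bar\rho^s)\rightharpoonup(\rho,m)$ and $\limsup\A^s\le F_\infty(\rho,m)$.
\item[(b)] If $\rho_0$ is smooth and strictly positive, the same holds with regular curves on $[0,T]$ from $\rho_0$ to $\rho_1$.
\item[(c)] For each curve in (a) there is a sequence of admissible fields such that $u=0$ on $[0,s)$, $(q,u)\to(\bar\rho^s,\bar u^s)$ uniformly on $[s,T]\times\bar\Omega$, and $K\to0$. Along it, $\J_{\alpha,\theta}\to\A^s$ for all fixed $\alpha,\theta$.
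\end{itemize}
In particular, $\inf\J_{\alpha,\theta}\le F^*$ for all $\alpha$ and $\theta$.
\end{proposition}

\begin{proof}
The proof does not use $\rho_1\ne P_T\rho_0$. We regularize with the heat flow, a device also used in \cite{CFM}.

(a) Since $\mathscr B(\rho,m)<\infty$, we have $m=m_t\,dt$ with $|m_t|(\bar\Omega)\in L^2(0,T)$. Put
\[
\rho_t^s=P_s\rho_t,\qquad m_t^s=\vec P_sm_t,\qquad j^s=m^s-\sigma^2\nabla\rho^s .
\]
The flux $j^s$ is tangent and lies in $L^2(0,T;C^k(\bar\Omega))$ for every $k$. The density $\rho^s$ has a positive lower bound. Testing \eqref{eq:weak} with $P_s\chi$ gives $\partial_t\rho^s+\nabla\cdot j^s=0$, with endpoints $P_s\rho_0$ and $P_s\rho_1$. For $b=m^s/(c_s\rho^s)$, symmetry and \eqref{eq:heat} give
\[
\frac{\mathscr B(\rho^s,m^s)}{c_s}=\iint b\cdot m^s-\frac{c_s}2\iint|b|^2\rho^s\le\iint\vec P_sb\cdot dm-\frac12\iint|\vec P_sb|^2d\rho\le\mathscr B(\rho,m).
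\]
Expanding the square, we also have
\[
\int_0^t\!\!\int\frac{|m^s|^2}{2\rho^s}=\int_0^t\!\!\int\frac{|j^s|^2+\sigma^4|\nabla\rho^s|^2}{2\rho^s}+\sigma^2\big(\Ent(\rho_t^s)-\Ent(P_s\rho_0)\big).
\]
Now $\Ent(P_s\rho_0)\le\Ent(\rho_0)$ and $\Ent\ge-\log|\Omega|$. Hence $\Ent(\rho_t^s)$ and $\iint|j^s|^2/\rho^s$ are bounded uniformly in $s$ and $t$.

Clearly $\rho^s\rightharpoonup\rho$, and $m^s\to m$ against smooth fields with compact support in $[0,T]\times\Omega$. The entropy bound makes $(\rho^s)$ equi-integrable, and then $(m^s)$ is equi-integrable by Cauchy--Schwarz. So neither $m\ll\rho$ nor any weak limit of $m^s$ charges the boundary. It follows that $m^s\rightharpoonup m$.

Replace $j^s$ by its time averages over a fine partition, and $\rho^s$ by its piecewise linear interpolant. This gives a regular curve, with an arbitrarily small change of the pair in $L^1$ and of the integrals above. Compress time linearly onto $[s,T-s]$. This multiplies the flux by $T/(T-2s)$, so the action changes by $O(s)$.

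On $[T-s,T]$, interpolate linearly from $P_s\rho_1$ to $\rho_1$, with the flux $\nabla N$ defined by $-\Delta N=(\rho_1-P_s\rho_1)/s$ and $\partial_nN=0$. The spectral theorem gives $\|\nabla N\|_{L^2}\le\sigma^2\|\nabla\rho_1\|_{L^2}$ and $\|\nabla P_s\rho_1\|_{L^2}\le\|\nabla\rho_1\|_{L^2}$. The density stays above $\min\rho_1$, so this piece has action $O(s)$. This proves (a).

(b) Add the same kind of interpolation from $\rho_0$ to $P_s\rho_0$ on $[0,s]$.

(c) There are smooth positive probability densities $\psi$, constant near $\partial\Omega$, with $\KL(\rho_0\|\psi)\to0$. To obtain them, truncate $\log\rho_0$, approximate the truncation boundedly and almost everywhere by functions $\chi\in C_c^\infty(\Omega)$, and normalize $e^\chi$.

On $[0,s]$ take $q_t=P_t\psi$ and $f=-\sigma^2\nabla\log q$. This field is admissible, and $u=0$. On $[s,T]$ take
\[
q_t=\bar\rho_t^s+\frac{T-t}{T-s}P_s(\psi-\rho_0),\qquad qf=\bar\rho^s\bar f^s+\frac{\nabla N}{T-s},
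\]
where $\Delta N=P_s(\psi-\rho_0)$ and $\partial_nN=0$. Since $P_s(\psi-\rho_0)\to0$ in every $C^k$, we get the stated uniform convergence. Also $K=\KL(\rho_0\|\psi)\to0$. The drifts are uniformly bounded, so \eqref{eq:K} gives $\J_{\alpha,\theta}\to\A^s$.

The last assertion follows by taking $(\rho,m)=(\rho^*,m^*)$.
\end{proof}

\subsection{A stability estimate}

Let $\phi(h)=h\log h-h+1$, so that $K=\int\phi(p_t/q_t)\,q_t$ for every $t$.

\begin{lemma}\label{lem:ent}
Let $f$ be admissible and let $b$ be a bounded vector field. At every time,
\begin{align}
\int|b|\,|\mu-q|&\le\|b\|_{L^2(\mu)}\sqrt{K/\theta}\qquad\text{if }\theta>0,\label{eq:e1}\\
\int|b|\,|p-q|&\le\|b\|_\infty K+\|b\|_{L^2(p)}\sqrt{2K}.\label{eq:e2}
\end{align}
\end{lemma}

\begin{proof}
Taylor's formula gives
\[
\phi(h)=(h-1)^2\int_0^1\frac{a\,da}{a+(1-a)h},
\]
and the integrand is nondecreasing in $a$. Restricting the integral to $[\theta,1]$ gives $\phi(h)\ge\theta(1-\theta)(h-1)^2/(\theta+(1-\theta)h)$. With $h=p/q$, this implies $(\mu-q)^2/\mu\le q\phi(h)/\theta$. Then \eqref{eq:e1} follows by Cauchy--Schwarz.

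In the same way, \eqref{eq:e2} follows from $|h-1|\le\phi(h)+\sqrt{2h\phi(h)}$. For $h\ge1$ this inequality holds because the integral above is at least $1/(2h)$. For $h\le1$ we have $1-h=\phi(h)+h|\log h|$. Moreover $h\log^2h\le2\phi(h)$ there, since $2\phi(h)-h\log^2h$ vanishes at $1$ and has derivative $-\log^2h$.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $\alpha\ge1$, let $f$ be admissible, and put
\[
D=\frac12\iint|u-u^*|^2\mu+\alpha K,\qquad
\lambda=\begin{cases}\sqrt{\kappa_*/(\alpha\theta)},&\theta>0,\\[2pt] S\,(M(f)+TS)/\alpha+\sqrt{2\kappa_*/\alpha},&\theta=0.\end{cases}
\]
There is a constant $C$, depending only on $\Omega,\sigma,T,\rho_0,\rho_1$, such that
\begin{equation}\label{eq:stab}
\J_{\alpha,\theta}(f)-F^*\ge(1-\lambda)D-C\sqrt{D/\alpha}.
\end{equation}
If $\lambda\le1$, then also
\begin{equation}\label{eq:L1}
\iint|q-\rho^*|+\iint|m-m^*|\le C\big(\sqrt D+D\big).
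\end{equation}
\end{proposition}

\begin{proof}
Write $e=u-u^*$ and $\|e\|^2=\iint|e|^2\mu$. Integrating \eqref{eq:verif} gives
\[
\iint\big(e\cdot u^*+\tfrac12|u^*|^2\big)q=F^*+\int\Phi_0(\rho_0-q_0).
\]
Since $\frac12|u|^2=\frac12|e|^2+e\cdot u^*+\frac12|u^*|^2$, we obtain
\begin{equation}\label{eq:id}
\J_{\alpha,\theta}(f)-F^*=D+\iint e\cdot u^*(\mu-q)+\frac12\iint|u^*|^2(\mu-q)+\int\Phi_0(\rho_0-q_0).
\end{equation}
By \eqref{eq:K}, the last two terms are bounded in absolute value by $C\sqrt K\le C\sqrt{D/\alpha}$.

Let $X$ be the absolute value of the first integral in \eqref{eq:id}, and note that $\|e\|\sqrt{2\alpha K}\le D$. If $\theta>0$, then \eqref{eq:e1} and Cauchy--Schwarz in time give
\[
X\le\|e\|\sqrt{2\kappa_*K/\theta}\le\lambda D .
\]
If $\theta=0$, then \eqref{eq:e2} gives
\[
X\le S(M(f)+TS)K+\|e\|\sqrt{4\kappa_*K}\le\lambda D .
\]
This proves \eqref{eq:stab}.

Now let $\lambda\le1$. The same two estimates without the factor $u^*$ give $\iint|e||\mu-q|\le CD$, because $\kappa_*$ and $S$ are positive. Therefore
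\begin{equation}\label{eq:eq}
\iint|e|\,q\le\sqrt{2TD}+CD .
\end{equation}
Fix $t<T$ and a smooth function $\chi$ with $|\chi|\le1$. For $r\le t$ put $\psi_r=P_{t-r}(\varphi_t\chi)/\varphi_r$. This function solves $\partial_r\psi+u^*\cdot\nabla\psi+\sigma^2\Delta\psi=0$ with Neumann conditions. It satisfies $|\psi|\le1$, and $|\nabla\psi_r|\le C(t-r)^{-1/2}$ by \eqref{eq:heat}. The integral $\int\psi_r\rho_r^*$ is constant in $r$, while $\frac d{dr}\int\psi_rq_r=\int e_r\cdot\nabla\psi_r\,q_r$. Taking the supremum over $\chi$, we get
\[
\|q_t-\rho_t^*\|_{L^1}\le\sqrt{2K}+C\int_0^t(t-r)^{-1/2}\|e_rq_r\|_{L^1}\,dr .
\]
Integrate in $t$ and use \eqref{eq:eq}. Together with $m-m^*=eq+u^*(q-\rho^*)$, this proves \eqref{eq:L1}.
\end{proof}

\subsection{Flows with cracks}\label{sec:crack}

In this subsection we assume (B) and fix a regular curve on $[0,T]$ from $\rho_0$ to $\rho_1$. Let $\nu$ be the normalized Lebesgue measure on $\Omega$. A \emph{frame} is a family of diffeomorphisms $\bar Z_t$ of $\bar\Omega$ with $\partial_t\bar Z_t=\bar f_t\circ\bar Z_t$ and $(\bar Z_t)_\#\nu=\bar\rho_t$. To obtain one, choose $\bar Z_t$ at a single time by Moser's construction \cite{Mos} and extend it by the flow. Put
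\[
A_t=D\bar Z_t,\qquad U_t=\bar u_t\circ\bar Z_t .
\]
Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dt\otimes\nu)$, so that $\A=\frac12\|U\|^2$. The first coordinate vector is $e_1$.

\begin{definition}\label{def:corr}
A \emph{correction} is specified by the following data:
\begin{itemize}
\item finitely many disjoint closed intervals $I_i\subset(0,T)$;
\item finitely many balls $B_j$ centered at $0$, and smooth paths $g_j(t)$ of rigid motions, such that at each time the closed balls $g_j(t)\bar B_j$ are disjoint and contained in $\Omega$; the paths move only during the middle thirds of the gaps between consecutive intervals $I_i$;
\item amplitudes $\beta_j\in C_c^\infty\big(\bigcup_i\operatorname{int}I_i\times B_j\big)$.
\end{itemize}
Its volume is $V=\sum_j\nu(g_j(0)B_j)$. Its field is
\[
w_t(y)=\sigma^2\beta_j(t,z)\,A_t(y)^{-\top}Dg_j(t)\,e_1\qquad\text{for }y=g_j(t)z,\ z\in B_j,
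\]
and $w=0$ elsewhere.
\end{definition}

The next proposition shows that, as seen by the data, a correction can be subtracted from the drift at a penalty of order $\eps$. It is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:crack}
For every correction there are admissible fields $f^\eps$, defined for all small $\eps>0$, such that as $\eps\to0$ we have $(q^\eps,m^\eps)\rightharpoonup(\bar\rho,\bar u\bar\rho)$ and
\begin{align}
\limsup\iint|u^\eps|^2p^\eps&\le\|U-w\|^2,&\limsup\,\eps\iint|u^\eps|^2q^\eps&\le\|w\|^2,\label{eq:c1}\\
\limsup K^\eps/\eps&\le V,&\limsup\,\eps M(f^\eps)&\le\int_0^T\|w_t\|_\infty dt.\label{eq:c2}
\end{align}
\end{proposition}

Suppose that $\alpha_n\to\infty$ and $\alpha_n\theta_n\to\kappa<\infty$. Taking $\eps_n=a/\alpha_n$ with $a>0$, we obtain
\begin{equation}\label{eq:gain}
\limsup_n\J_{\alpha_n,\theta_n}(f^{\eps_n})\le\A-\mathcal G_\kappa,\qquad\mathcal G_\kappa:=\langle U,w\rangle-\frac12\|w\|^2-\frac\kappa{2a}\|w\|^2-aV .
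\end{equation}

\begin{lemma}\label{lem:choice}
Let $J\subset[0,T]$ be an interval.
\begin{itemize}
\item[(a)] There are corrections with $\|U-w\|$ arbitrarily small.
\item[(b)] If $\int_J\|\bar u_t\|_\infty^2dt>2\kappa$, there are a correction and $a>0$ with $\mathcal G_\kappa>0$.
\item[(c)] If $\ell<\infty$ and $\ell\sup_{J\times\Omega}|\bar u|>1$, there are a correction and $a>0$ with $\mathcal G_0>0$ and $\int_0^T\|w_t\|_\infty dt<a\ell$.
\end{itemize}
In (b) and (c), the intervals $I_i$ lie in $J$, and all choices depend only on the curve and the frame over $J$.
\end{lemma}

\begin{proof}
The field $\sigma^{-2}A^\top U$ is piecewise uniformly continuous. On the product of a short interval of continuity and a small ball, it is nearly a constant vector. Rotate $e_1$ to the direction of this vector, and let $\beta$ be its length times a cutoff with values in $[0,1]$. Then the mean of $|U-w|^2$ over this cylinder is as small as we wish, and $|w|$ exceeds $|U|$ by as little as we wish. Since $d\ge2$, any two directions are joined by a path of rotations.

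For (a), fill $(0,T)$ and $\Omega$, up to sets of small measure, with such intervals and with disjoint closed balls. The balls rotate in place.

For (b), put $E=\int_J\|\bar u_t\|_\infty^2dt$, and fix $c\in(0,1)$ with $(1-c)E>2\kappa$. Fill almost all of $J$ with short intervals $I_i$. For each of them, choose a point $y_i\in\Omega$ at which $|U_t|$ is nearly maximal for $t\in I_i$. Since $\Omega$ is connected, a single small ball can visit these points in turn. This gives a correction $w^0$ for which $\langle U,w^0\rangle/V$ and $\|w^0\|^2/V$ are arbitrarily close to $E$. Take $w=cw^0$ and $a=cE/2$. Then $\mathcal G_\kappa/(cV)$ is arbitrarily close to $(1-c)E/2-\kappa>0$.

For (c), choose an interior point of continuity where $S':=|U|>1/\ell$, and fix $c\in(0,1)$ with $(1-c)S'\ell>1$. Let $w^0$ approximate $U$ on one small cylinder around this point, with time interval $I$. Take $w=cw^0$ and $a=c(1-c)|I|S'^2$. Then $\mathcal G_0/(c|I|V)$ is arbitrarily close to $cS'^2/2>0$. Also $\int\|w_t\|_\infty dt\le c|I|(S'+o(1))<a\ell$.
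\end{proof}

\subsection{Convergence of the functionals}

Fields $f_n$ are \emph{almost minimizers} if their loss exceeds the infimum by $o(1)$. They \emph{recover the bridge} if $\mu^n\rightharpoonup\rho^*$ and $\iint|u^n-u^*|^2\mu^n\to0$.

\begin{theorem}\label{thm:main}
Assume (A). Let $\alpha_n\to\infty$, $\theta_n\in[0,1]$ and $\alpha_n\theta_n\to\kappa\in[0,\infty]$. Write $\J_n=\J_{\alpha_n,\theta_n}$.
\begin{itemize}
\item[(i)] If $\kappa=\infty$, then $\J_n$ $\Gamma$-converges to $F_\infty$.
\item[(ii)] If $\kappa\ge\kappa_*$, then $\inf\J_n\to F^*$.
\item[(iii)] If $\kappa>\kappa_*$, there is a constant $C$ such that $F^*-C/\alpha_n\le\inf\J_n\le F^*$ for all large $n$. Moreover, for these $n$ and $0\le\xi\le1$, every admissible $f$ with $\J_n(f)\le F^*+\xi$ satisfies
\begin{equation}\label{eq:rate}
\iint|u-u^*|^2\mu+\Big(\iint|q-\rho^*|+\iint|m-m^*|\Big)^2+\alpha_nK\le C\Big(\xi+\frac1{\alpha_n}\Big).
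\end{equation}
In particular, every sequence of almost minimizers recovers the bridge.
\end{itemize}
If (B) also holds, these thresholds are sharp:
\begin{itemize}
\item[(iv)] If $\kappa<\infty$, then $\J_n$ does not $\Gamma$-converge to $F_\infty$.
\item[(v)] If $\kappa<\kappa_*$, then $\limsup_n\inf\J_n<F^*$, and no subsequence of almost minimizers recovers the bridge.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Recovery sequences come from Proposition \ref{prop:approx}(a) and (c): take $s=s_n\to0$, and for each $n$ go far enough along the sequence in (c).

For the lower bound, let $(q^n,m^n)\rightharpoonup(\rho,m)$. Passing to a subsequence, we may assume that $\J_n(f_n)$ converges to a finite limit. Then $K^n\le C/\alpha_n$. By \eqref{eq:K}, $q_0^n\to\rho_0$ and $\mu^n-q^n\to0$ in $L^1$. The pair $(q^n,m^n)$ satisfies \eqref{eq:weak} with $q_0^n$ in place of $\rho_0$, so $(\rho,m)$ satisfies \eqref{eq:weak}. By \eqref{eq:e1},
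\[
\iint|u^n|\,|\mu^n-q^n|\le C(\alpha_n\theta_n)^{-1/2}\to0 .
\]
Thus $(\mu^n,u^n\mu^n)\rightharpoonup(\rho,m)$, and $F_\infty(\rho,m)\le\liminf\mathscr B(\mu^n,u^n\mu^n)\le\lim\J_n(f_n)$.

(ii) We know that $\inf\J_n\le F^*$. For almost minimizers, $D\le2\J_n(f_n)+2\kappa_*$ is bounded. Since $\lambda_n\to\sqrt{\kappa_*/\kappa}\le1$, inequality \eqref{eq:stab} gives $\liminf\J_n(f_n)\ge F^*$.

(iii) Now $1-\lambda_n\ge2c$ for some $c>0$ and all large $n$. By \eqref{eq:stab} and Young's inequality,
\[
\J_n(f)-F^*\ge cD-C/\alpha_n .
\]
This gives the lower bound on the infimum, and $D\le C(\xi+1/\alpha_n)$. Then \eqref{eq:rate} follows from \eqref{eq:L1}. The last assertion follows from \eqref{eq:rate} and \eqref{eq:K}.

(iv) Take any regular curve from $\rho_0$ to $\rho_1$. Add $X/\bar\rho$ to its velocity, where $X\in C_c^\infty(\Omega;\R^d)$ is divergence free. This does not change $\bar\rho$, and for large $X$ we have $\int_0^T\|\bar u_t\|_\infty^2dt>2\kappa$. By Lemma \ref{lem:choice}(b) and \eqref{eq:gain}, some sequence of pairs converges weakly to $(\bar\rho,\bar u\bar\rho)$ with $\limsup\J_n<\A=F_\infty(\bar\rho,\bar u\bar\rho)$.

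(v) Choose $J=[\tau,T-\tau]$ with $\tau>0$ and $\int_J\|u_t^*\|_\infty^2dt>2\kappa$. The bridge is a regular curve on $J$. Fix a frame for it there. Lemma \ref{lem:choice}(b) gives a correction and $a>0$ with $\mathcal G_\kappa>0$.

Apply Proposition \ref{prop:approx}(b) to the bridge on $[0,\tau]$ and on $[T-\tau,T]$. This extends the curve on $J$ to a regular curve from $\rho_0$ to $\rho_1$ with $\A\le F^*+\mathcal G_\kappa/2$. Extend the frame by the flow, which does not change $\mathcal G_\kappa$. By \eqref{eq:gain},
\[
\limsup_n\inf\J_n\le F^*-\mathcal G_\kappa/2 .
\]
Finally, $u^*$ is bounded, and continuous for $t<T$. So along any sequence that recovers the bridge, $\frac12\iint|u^n|^2\mu^n\to F^*$. This is impossible for almost minimizers.
\end{proof}

We now turn to the unmodified loss of \cite{JLZ}.

\begin{theorem}\label{thm:clip}
Assume (A). Let $\alpha_n\to\infty$, $M_n\to\infty$ and $M_n/\alpha_n\to\ell\in[0,\infty]$. Put
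\[
J_n^*=\inf\{\J_{\alpha_n,0}(f):M(f)\le M_n\}.
\]
\begin{itemize}
\item[(i)] If $\ell\le1/S$, then $J_n^*\to F^*$.
\item[(ii)] If $\ell<1/S$, then for all large $n$ and $0\le\xi\le1$, estimate \eqref{eq:rate} holds for every admissible $f$ with $M(f)\le M_n$ and $\J_{\alpha_n,0}(f)\le F^*+\xi$. In particular, constrained almost minimizers recover the bridge.
\end{itemize}
If (B) also holds, then:
\begin{itemize}
\item[(iii)] If $\ell>1/S$, then $\limsup J_n^*<F^*$, and no subsequence of constrained almost minimizers recovers the bridge.
\item[(iv)] Without the constraint, $\inf\J_{\alpha,0}=0$ for every $\alpha>0$, and the infimum is not attained.
\end{itemize}
\end{theorem}

\begin{proof}
For fixed $s$, the fields in Proposition \ref{prop:approx}(c) have uniformly bounded drifts. Since $M_n\to\infty$, it follows that $\limsup J_n^*\le F^*$. In Proposition \ref{prop:stab} we have $\lambda\le S\ell+o(1)$, uniformly over $M(f)\le M_n$. So (i) and (ii) follow exactly as Theorem \ref{thm:main}(ii) and (iii).

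For (iii), choose a finite $\ell'\le\ell$ and $J=[\tau,T-\tau]$ with $\ell'\sup_{J\times\Omega}|u^*|>1$. Repeat the proof of Theorem \ref{thm:main}(v), using Lemma \ref{lem:choice}(c) with $\ell'$. By \eqref{eq:c2},
\[
\limsup_n\frac{M(f^{\eps_n})}{\alpha_n}\le\frac1a\int_0^T\|w_t\|_\infty dt<\ell' ,
\]
so the competitors satisfy the constraint for large $n$.

For (iv), fix $\alpha$ and let $\eps\to0$ in Proposition \ref{prop:crack}. This gives $\inf\J_{\alpha,0}\le\frac12\|U-w\|^2$, which is arbitrarily small by Lemma \ref{lem:choice}(a). If $\J_{\alpha,0}(f)=0$, then $p=q$ and $u=0$. Hence $\rho_1=P_T\rho_0$, contrary to (A).
\end{proof}

\section{Conclusion and discussion}\label{sec:dis}

A large terminal penalty alone does not make the CNF training loss consistent for the SBP. There are two remedies, each with an exact threshold. One can give weight $\theta$ to trajectories started from the target, with $\lim\alpha\theta>\kappa_*$; any fixed $\theta>0$ is enough. Alternatively, one can keep the loss and bound the drift, with $\lim M/\alpha<1/S$.

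Estimate \eqref{eq:rate} applies to individual fields. It therefore covers any network that represents an admissible field, with $\xi$ accounting for the approximation and optimization errors. The competitors in the negative results oscillate on very fine scales, so they do not contradict the experiments with small networks in \cite{JLZ}.

Several questions remain open here. Exactly at the thresholds we prove convergence of the values only. We do not claim that the rate in \eqref{eq:rate} is optimal, or that the constants are sharp for $d=1$. Like the theorem of \cite{JLZ}, our results concern the population loss on a bounded domain.

\appendix
\section{Missing proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:crack}]
The construction has a second parameter $\delta$, the spacing of the cracks. We fix a small $\eps$ and then take $\delta=\delta(\eps)$ sufficiently small. Constants $C$ are independent of $\eps$ and $\delta$. Constants in $O_\eps(\cdot)$ may depend on $\eps$, and $o(1)$ refers to $\eps\to0$. All maps below are described in the coordinates $z=g_j(t)^{-1}y$ of each ball, and are the identity outside the balls. We drop the index $j$.

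\medskip\noindent\emph{Step 0: reduction to the frame.}
We construct a continuous, piecewise smooth path of diffeomorphisms $\Xi_t$, equal to the identity near $\partial\Omega$, such that $\Xi_T$ preserves $\nu$. Let $v$ be its velocity field, and let $f^\eps$ be the velocity field of $\bar Z_t\circ\Xi_t$. Put $h=\det D\Xi_0$. Then
\[
q_t=(\bar Z_t\circ\Xi_t)_\#\nu,\qquad p_t=(\bar Z_t\circ\Xi_t)_\#(h\nu),\qquad K=\int\phi(h)\,d\nu .
\]
Let $r_t$ be the $\nu$-density of $(\Xi_t)_\#\nu$. Since $q_t\circ\bar Z_t=(\bar\rho_t\circ\bar Z_t)\,r_t$, we have
\begin{equation}\label{eq:frame}
u_t\circ\bar Z_t=U_t+A_tv_t+\sigma^2A_t^{-\top}\nabla\log r_t .
\end{equation}
Whenever $r\nu=W_\#\nu$ for a diffeomorphism $W$,
\begin{equation}\label{eq:jac}
(\nabla\log r)\circ W=-(DW)^{-\top}\nabla\log\det DW .
\end{equation}

Fix $\zeta\in C_c^\infty(B;[0,1])$ equal to $1$ near the spatial support of $\beta$. Call a cell $\delta(n+[-\frac12,\frac12]^d)$, $n\in\mathbb Z^d$, \emph{active} if $\zeta=1$ on it. For small $\delta$ the active cells cover the support of $\beta$. Each active cell contains a \emph{plate} $\delta(n+\Pi)$, where
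\[
\Pi=\big[-\tfrac\eps2,\tfrac\eps2\big]\times\big[-\tfrac{1-\eps^2}2,\tfrac{1-\eps^2}2\big]^{d-1}.
\]

\medskip\noindent\emph{Step 1: opening the cracks.}
Put $L=3\log(1/\eps)$. Choose a smooth $1$-periodic function $\chi$ with values in $[0,1]$ and $|\chi'|\le CL/\eps$, which equals $1$ on $[-\frac\eps2,\frac\eps2]$ and vanishes at distance at least $\frac\eps2(1+\frac1L)$ from $\mathbb Z$. The profile $\eta=e^{-L\chi}/\int_0^1e^{-L\chi}$ satisfies
\begin{gather*}
\eps^3\le\eta\le1+3\eps,\qquad\eta\le\tfrac32\eps^3\ \text{ on }[-\tfrac\eps2,\tfrac\eps2],\\
|\eta'|\le CL^2\eta/\eps,\qquad\int_0^1\phi(\eta)\le\eps(1+o(1)).
\end{gather*}
The last bound uses $\phi\le1$ on $[0,2]$ and $\phi(1+3\eps)\le C\eps^2$. The primitive $H$ of $\eta-1$ with $H(0)=0$ is periodic, and $|H|\le C\eps$. For $s\in[0,1]$ define
\[
W_s(z)=z+(1-s)\,\delta\,\zeta(z)H(z_1/\delta)\,e_1,\qquad J_s=1+(1-s)\,\zeta\,\big(\eta(z_1/\delta)-1\big).
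\]
Then $DW_s=\operatorname{diag}(J_s,1,\dots,1)+O_\eps(\delta)$. Moreover $J_s\ge(s+\eps^3)/2$ and $J_s\ge(1-s)\zeta\eta$. So $W_s$ is a diffeomorphism for small $\delta$, and $W_1$ is the identity.

Starting at $t=0$, set $\Xi_t=W_{s(t)}$, where
\[
dt=\delta^2\eps^{3/2}(s+\eps^3)\,ds .
\]
This step takes time $O_\eps(\delta^2)$, so it ends before the first interval $I_i$. We have $h=1+\zeta(\eta-1)+O_\eps(\delta)$, and hence
\begin{equation}\label{eq:h}
h\le1+4\eps\ \text{ everywhere},\qquad h\le2\eps^3\ \text{ on the plates}.
\end{equation}
By convexity, $\phi(1+\zeta(\eta-1))\le\zeta\phi(\eta)$. Periodic averaging as $\delta\to0$ then gives $K\le V\eps(1+o(1))$. This is the first bound in \eqref{eq:c2}.

By \eqref{eq:jac},
\[
|\nabla\log r|\circ W_s\le\frac{(1-s)\zeta|\eta'|}{\delta J_s^2}+O_\eps(1)\le\frac{CL^2}{\eps\delta(s+\eps^3)}\,\mathbf 1_{\{\zeta\eta'\ne0\}}+O_\eps(1),
\]
and the set in the indicator has measure at most $C\eps$. Also $|v|\le C\delta\eps\,ds/dt$. Since $\int_0^1(s+\eps^3)^{-1}ds\le CL$, integration over the duration of this step gives
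\begin{equation}\label{eq:open}
\begin{aligned}
\int\!\!\int\big(|v|^2+|\nabla\log r|^2\big)\,r\,d\nu\,dt&\le C\eps^{1/2}L^5+O_\eps(\delta^2),\\
\int\big(\|v_t\|_\infty+\|\nabla\log r_t\|_\infty\big)\,dt&=O_\eps(\delta).
\end{aligned}
\end{equation}
As $p\le2q$, this step contributes $o(1)$ to $\iint|u|^2p$, to $\iint|u|^2q$ and to $M(f^\eps)$.

\medskip\noindent\emph{Step 2: moving the cracks.}
We use the following cutoff of affine fields. If $X(z)=b+\Lambda z$ with $\operatorname{tr}\Lambda=0$, then $X_k=\sum_l\partial_l\Sigma_{kl}$, where
\[
\Sigma_{kl}=\frac{b_kz_l-b_lz_k}{d-1}+\frac{(\Lambda z)_kz_l-(\Lambda z)_lz_k}d .
\]
The matrix $\Sigma$ is antisymmetric. So for any cutoff $\gamma$, the field $\sum_l\partial_l(\gamma\Sigma_{kl})$ is divergence free, and it equals $X$ on any open set where $\gamma=1$. For a standard cutoff at radius $\varrho$ around $0$, it is bounded by $C(|b|+\varrho|\Lambda|)$.

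Consider a gap between consecutive intervals $I_i$. In its first third we deform each plate into the concentric cube of the same volume. Geometric interpolation of the side lengths is a volume-preserving linear flow, and it keeps $\Pi$ in a compact subset of the open unit cell. Cut this flow off inside the unit cell, and rescale it to every active cell. The resulting velocity is $O_\eps(\delta)$.

In the middle third we carry the cubes along the rigid motion $g(t)$. Their side is at most $\eps^{1/d}\delta$. Around each moving center, cut off the velocity field of $g(t)$ between the radii $\varrho=\sqrt d\,\eps^{1/d}\delta$ and $2\varrho$. The centers remain at least $\delta$ apart, so the supports are disjoint for small $\eps$. The sum of these fields moves each cube rigidly. It is bounded by $C$, and its support has measure at most $C\eps$.

In the last third we deform the cubes back into plates, in the new coordinates. Thus, over each gap, the flow preserves $\nu$ and maps the old plates onto the new ones. For small $\delta$,
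\begin{equation}\label{eq:move}
\|v_t\|_\infty\le C,\qquad\int|v_t|^2d\nu\le C\eps .
\end{equation}
Between Step 1 and the first interval, and after the last interval, we take $v=0$.

\medskip\noindent\emph{Step 3: prescribing the score.}
Choose a smooth $1$-periodic function $\omega$ of mean one, supported in $\mathbb Z+(-\frac\eps2,\frac\eps2)$, with $0\le\omega\le(1+\eps)/\eps$. Let $\psi$ be periodic with $\psi''=1-\omega$. On $I_i$ set $\Xi_t=G_t\circ\Xi_{\min I_i}$, where
\[
G_t(z)=z+\delta^2\beta(t,z)\,\psi(z_1/\delta)\,e_1 .
\]
For small $\delta$ this is a diffeomorphism, and it is the identity at both ends of $I_i$.

This completes the definition of $\Xi$. After Step 1, the map $\Xi_t$ preserves $\nu$ whenever $t$ is not interior to some $I_i$. In particular $\Xi_T$ preserves $\nu$, as required. At such times $r_t=1$, and the density of $(\Xi_t)_\#(h\nu)$ is a rearrangement of $h$. Let $h_i$ be this density at $t=\min I_i$. By Step 2, $h_i$ satisfies \eqref{eq:h} for the current plates.

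On $I_i$ we have $r_t\nu=(G_t)_\#\nu$ and $v=O_\eps(\delta^2)$. Moreover
\[
DG_t=I+O_\eps(\delta),\qquad\nabla\log\det DG_t=\beta\,\psi''(z_1/\delta)\,e_1+O_\eps(\delta).
\]
From \eqref{eq:frame} and \eqref{eq:jac}, with $\omega=\omega(z_1/\delta)$,
\begin{equation}\label{eq:drift}
u_t\circ\bar Z_t\circ G_t=U_t-w_t+\omega\,w_t+O_\eps(\delta).
\end{equation}
In these variables, integrals against $q_t$ and $p_t$ become integrals against $\nu$ and $h_i\nu$.

\medskip\noindent\emph{Step 4: the estimates.}
For $t\in I_i$, the set $\{\omega w_t\ne0\}$ lies in the active cells and has measure at most $C\eps$. Its part outside the plates has measure at most $C\eps^3$. By \eqref{eq:h}, its $h_i\nu$-measure is at most $C\eps^3$. The drift is at most $C/\eps$, so this set contributes at most $C\eps$ to $\iint|u|^2p$. On its complement, the drift is $U-w+O_\eps(\delta)$ and $h_i\le1+4\eps$.

Outside the intervals $I_i$ we have $w=0$, and we use \eqref{eq:frame}, \eqref{eq:open} and \eqref{eq:move}. Altogether,
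\[
\iint|u|^2p\le\|U-w\|^2+o(1).
\]
Since $\int_0^1\omega=1$ and $\int_0^1\omega^2\le\|\omega\|_\infty\le(1+\eps)/\eps$, formula \eqref{eq:drift} and periodic averaging also give
\[
\iint|u|^2q\le\frac{1+\eps}\eps\|w\|^2+C,\qquad M(f^\eps)\le\frac{1+\eps}\eps\int_0^T\|w_t\|_\infty dt+C .
\]
This proves \eqref{eq:c1} and \eqref{eq:c2}.

It remains to check weak convergence. Step 1 contributes $o(1)$ to the masses of $q$ and $|m|$. Afterwards $r_t=1+O_\eps(\delta)$, so $q^\eps\rightharpoonup\bar\rho$. Let $b$ be a $C^1$ test field. The function $\omega-1$ has mean zero, so
\[
\iint(b\circ\bar Z)\cdot w\,(\omega-1)\,d\nu\,dt=O_\eps(\delta)\,\|b\|_{C^1}.
\]
With \eqref{eq:move} and \eqref{eq:drift}, this gives $\iint b\cdot m^\eps\to\langle b\circ\bar Z,U\rangle=\iint b\cdot\bar u\bar\rho$. The masses $\iint|m^\eps|$ are bounded, because $\int_0^1|\omega-1|\le2$. Hence the convergence extends to all continuous $b$.
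\end{proof}

\end{document}
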